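# A Short Proof of Asymptotic Normality for Treatment Effects from Network Data with Confounded Social Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu (2026) estimates treatment effects from many small networks by augmented inverse probability weighting. The main theorem of that paper gives asymptotic normality, a consistent cluster-robust variance estimator and double robustness, for both cross-fitted and parametric nuisance estimators. We derive these conclusions from one identity and one second-moment calculation. The parametric case is reduced to the cross-fitted case, without a Taylor expansion or an empirical process theorem, and the same argument applies whether one nuisance model is correct or both are. The proof needs only second moments and Lipschitz dependence on the parameters. Under the smoothness assumed in the original theorem, we also compute the additional variance term that appears when one model is wrong, and we show that the cluster-robust estimator can then err in either direction.

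*Keywords:* Cross-Fitting, Doubly Robust Estimation, Interference, Variance Estimation

## 1 Introduction

When people choose their ties, exposure to a treatment is the result of two confounded processes, adoption and network formation. Liu (2026) handles both with a propensity score that averages over the network, and uses it in an augmented inverse probability weighting (AIPW) estimator. The main theorem of that paper, Proposition 6, concerns a growing number of groups of bounded size. If the score and outcome models are both correct, the estimator is asymptotically normal and its cluster-robust variance estimator is consistent. If only one is correct, the estimator remains consistent, but its variance gains a term that the cluster-robust formula misses.

The original proof splits the error into three remainders. It bounds two of them once for cross-fitted nuisances and again, by mean value expansions, for parametric ones. It then revisits these steps for double robustness and uses fourth moments to treat the variance estimator.

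Our proof rests on two observations. First, centering the AIPW summand given the covariates leaves a single noise term, which has mean zero at *every* value of the nuisances, right or wrong. One bound on this term therefore serves all cases of the theorem. Second, a parameter value chosen without looking at the data is already cross-fitted. With high probability, a root-$N$ consistent estimate lies within $\epsilon/\sqrt N$ of one of finitely many such values. The parametric case thus follows from the cross-fitted one. The only limit theorems we use are the law of large numbers and the classical central limit theorem.

The ingredients are classical, and our contribution is their arrangement. The estimator goes back to Robins et al. (1994). Conditioning on the training sample goes back at least to Bickel (1982) and Schick (1986). The closest proofs are those of Chernozhukov et al. (2018), Kennedy (2022) and Wager (2024), from which we take the product form of the bias and the conditional Chebyshev bound. We do not claim to shorten that bound; the saving comes from making it do the rest of the work. The finite net is a form of Le Cam's discretization device (van der Vaart, 1998, Section 5.7) and of the Lipschitz criterion for uniform convergence in Newey (1991). Other treatments of full-sample fits use Donsker classes (see Kennedy, 2022), Taylor expansions (Lok, 2024) or algorithmic stability (Chen et al., 2022). Qu et al. (2021) and Park and Kang (2022) study AIPW estimators with interference within groups. That the usual variance estimator is not doubly robust is well known (Shook-Sa et al., 2024).

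Section 2 gives an example and Section 3 the assumptions. Section 4 states the results and compares the proofs. Section 5 concludes, and Appendix A contains the proofs.

## 2 A Motivating Example

Take $G$ groups of one unit each, with no covariates. The treatment $D_g$ is a fair coin, $Y_g(0)=0$ and $Y_g(1)=1+\varepsilon_g$, where $\varepsilon_g$ is an independent fair sign. The effect is $1$. Fit the control mean by $0$, the treated mean by $\hat m$ and the treatment probability by $\hat p$. The AIPW estimator $\hat\tau$ and its variance estimator $\hat\sigma^2$ are the empirical mean and variance of
$$\hat m+D_g\{Y_g(1)-\hat m\}/\hat p .$$
Let $\bar D$ be the treated share and $\bar Y_1$ the mean outcome of the treated, and consider three fits.

| Correct model | $(\hat p,\hat m)$ | Limit of the summand | Limit of $\hat\sigma^2$ |
|---|---|---|---|
| Both | $(\bar D,\bar Y_1)$ | $1+2D_g\varepsilon_g$ | $2$ |
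| Score only | $(\bar D,0)$ | $2D_g(1+\varepsilon_g)$ | $3$ |
| Outcome only | $(3/4,\bar Y_1)$ | $1+\tfrac43D_g\varepsilon_g$ | $8/9$ |

The summands converge uniformly in $g$, so the last column is the variance of the third. In all three rows $\hat\tau=\bar Y_1$, and
$$\sqrt G(\hat\tau-1)=\bar D^{-1}G^{-1/2}\sum_gD_g\varepsilon_g\xrightarrow{d}\mathcal N(0,2).$$
Hence $\hat\sigma^2$ can be inconsistent when either model is wrong, which proves the negative claim of the theorem. The table also suggests the general statement to aim for: $\hat\sigma^2$ always estimates the variance of the limiting summand.

## 3 Setup

### 3.1 Notation

Group $g=1,\dots,G$ has $N_g$ units, a covariate matrix $\boldsymbol X_g$ with $N_g$ rows, a treatment vector $\boldsymbol D_g$ and a network $\boldsymbol W_g$. Put $N=\sum_gN_g$. Unit $i$ receives the exposure $T_{ig}=e(\{ig\},\boldsymbol D_g,\boldsymbol W_g)$, where $e$ is known, and has potential outcomes $Y_{ig}(\cdot)$.

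Fix two exposure levels $t$ and $t'$. An *array* is a family of random variables indexed by $(i,g,s)$ with $s\in\{t,t'\}$. Operations on arrays are entrywise. The basic arrays are
$$I=\mathbf 1\{T_{ig}=s\},\qquad Y=Y_{ig}(s),\qquad r=\Pr(T_{ig}=s\mid\boldsymbol X_g),\qquad \mu=\mathbb E[Y_{ig}(s)\mid \boldsymbol X_g].$$
For an array $f$, define the group contrast and the empirical norm by
$$\langle f\rangle_g=\sum_{i=1}^{N_g}(f_{igt}-f_{igt'}),\qquad \|f\|^2=\frac1G\sum_{i,g,s}f_{igs}^2 .$$
We write $\|f\|_s$ when the sum is restricted to level $s$. If $N_g\le\bar N$, the Cauchy–Schwarz inequality gives
$$\Big|\frac1G\sum_g\langle fh\rangle_g\Big|\le\sum_s\|f\|_s\|h\|_s,\qquad \frac1G\sum_g\langle f\rangle_g^2\le2\bar N\|f\|^2. \tag{1}$$

An array is *fixed* if its entries in group $g$ are a function of that group's variables, with the same function for all $g$ and $G$. For a fixed array, $\mathbb E\|f\|^2$ does not depend on $G$. We call $f$ *square integrable* if this number is finite.

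### 3.2 The causal quantity and its estimator

The target is the population effect
$$\tau=\frac{\mathbb E\langle Y\rangle_g}{\mathbb EN_g}=\frac{\mathbb E\langle\mu\rangle_g}{\mathbb EN_g}. \tag{2}$$
For a pair $\eta=(w,m)$ of weights and outcome predictions, the AIPW summand is
$$\psi(\eta)=m+Iw(Y-m).$$
Given fits $\hat r$ and $\hat\mu$, put $\hat w=1/\hat r$ and $\hat\eta=(\hat w,\hat\mu)$. The estimators of Liu (2026) are
$$\hat\tau=\frac1N\sum_g\langle\psi(\hat\eta)\rangle_g,\qquad \hat\sigma^2=\frac1N\sum_g\hat S_g^2,\qquad\text{where } \hat S_g=\langle\psi(\hat\eta)\rangle_g-N_g\hat\tau .$$

### 3.3 Assumptions

**Assumption 1** (Exposure mapping and unconfoundedness). *The observed outcome is $Y_{ig}(T_{ig})$, and each $Y_{ig}(s)$ is independent of $(\boldsymbol D_g,\boldsymbol W_g)$ given $\boldsymbol X_g$.*

Thus $IY$ is observed, and
$$\mathbb E[I-r\mid\boldsymbol X_g]=0,\qquad\mathbb E[IY-r\mu\mid\boldsymbol X_g]=0. \tag{3}$$

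**Assumption 2** (Sampling). *The groups, including their potential outcomes, are i.i.d., and $1\le N_g\le\bar N$.*

Limits are taken as $G\to\infty$. Since $G\le N\le\bar NG$, it does not matter whether rates and norms are scaled by $G$ or by $N$.

**Assumption 3** (Moments and overlap). *The array $Y$ is square integrable, and $r\ge\pi$ for a constant $\pi\in(0,1)$.*

**Assumption 4** (Nuisance estimators). *There are fixed arrays $r^*$ and $\mu^*$, functions of the covariates, with $r^*\ge\pi$, $\mu^*$ square integrable and*
$$\|\hat r-r^*\|+\|\hat\mu-\mu^*\|=o_p(1).$$
*In addition, one of the following holds.*

*(a) (Cross-fitting) The groups are split, independently of the data, into a fixed number of folds. For a group $g$ in a given fold, $\hat r\ge\pi$ and $\hat\mu$ are functions of $\boldsymbol X_g$ fitted on the other folds.*

*(b) (Parametric nuisances) There are fixed arrays $(r_\gamma,\mu_\gamma)$, functions of the covariates indexed by a finite-dimensional $\gamma$, that equal $(\hat r,\hat\mu)$ at $\hat\gamma$ and $(r^*,\mu^*)$ at $\gamma^*$. Moreover $\hat\gamma-\gamma^*=O_p(G^{-1/2})$, and on a ball $\Gamma$ centered at $\gamma^*$,*
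$$|r_\gamma-r_{\gamma'}|\le c|\gamma-\gamma'|,\qquad|\mu_\gamma-\mu_{\gamma'}|\le L|\gamma-\gamma'|,$$
*where $c$ is a constant and $L\ge1$ is a square integrable array.*

The score model is *correct* if $r^*=r$, and the outcome model is *correct* if $\mu^*=\mu$.

These conditions follow from the hypotheses of Liu's Proposition 6, namely Assumptions 1, 2 and 6–8 of that paper. Its conditional fourth-moment bound gives square integrability. Its bounds on derivatives give the Lipschitz conditions, with $\gamma$ collecting the parameters of the two models. Remark 1 discusses the limit of a misspecified fit.

Under (b), we shrink $\Gamma$ until its radius is at most $1$ and $r_\gamma\ge\pi/2$ on it. We also reset $\hat\gamma$ to $\gamma^*$ when it falls outside $\Gamma$, an event of vanishing probability. In both cases all weights then lie in $(0,C]$ with $C=2/\pi$, and two weights differ by at most $C^2$ times the difference of their scores. Write $w^*=1/r^*$ and $\eta^*=(w^*,\mu^*)$.

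## 4 An Approach Based on a Single Noise Term

### 4.1 The decomposition

Expanding the products shows that, for every $\eta=(w,m)$,
$$\psi(\eta)=\mu+(rw-1)(\mu-m)+\xi(\eta),\qquad \xi(\eta)=w\{(IY-r\mu)-m(I-r)\}. \tag{4}$$
The middle term is the bias, and it vanishes if $w=1/r$ or $m=\mu$. The last term is the noise. By (3), it has conditional mean zero whenever $w$ and $m$ are functions of the covariates.

Both $\psi$ and $\xi$ are affine in each argument. Their slopes in $m$ are $1-Iw$ and $-w(I-r)$, which are at most $C$ in absolute value. Their slopes in $w$ are at most $|Y|+|\mu|+|m|$ in absolute value. Changing $m$ first and then $w$ gives
$$|f(w,m)-f(w',m')|\le C|m-m'|+(|Y|+|\mu|+|m'|)\,|w-w'|,\qquad f\in\{\psi,\xi\}. \tag{5}$$

The next lemma does not require either model to be correct.

**Lemma 1** (Replacing the fits by their limits). *Let $U(\eta)=G^{-1/2}\sum_g\langle\xi(\eta)-\xi(\eta^*)\rangle_g$. Under Assumptions 1–4,*
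$$\|\psi(\hat\eta)-\psi(\eta^*)\|=o_p(1)\qquad\text{and}\qquad U(\hat\eta)=o_p(1).$$

The proof is in Appendix A.1.

### 4.2 Estimation and inference

Define
$$S_g=\langle\psi(\eta^*)\rangle_g-N_g\tau,\qquad\sigma^2=\frac{\mathbb ES_g^2}{\mathbb EN_g},\qquad B=\frac1N\sum_g\big\langle\hat w(\hat r-r)(\hat\mu-\mu)\big\rangle_g .$$
When both models are correct, $S_g$ and $\sigma^2$ are the quantities $S_g(t,t')$ and $\sigma^2_{t,t'}$ of Liu (2026).

**Proposition 1** (Double robustness, variance estimation and asymptotic normality). *Let Assumptions 1–4 hold, with at least one model correct. Then $\hat\tau\xrightarrow{p}\tau$, $\hat\sigma^2\xrightarrow{p}\sigma^2$, and*
$$\sqrt N(\hat\tau-\tau)=\frac1{\sqrt N}\sum_gS_g+\sqrt N\,B+o_p(1). \tag{6}$$
*If both models are correct and*
$$\|\hat r-r\|_s\,\|\hat\mu-\mu\|_s=o_p(N^{-1/2})\qquad\text{for } s=t,t', \tag{7}$$
*then $\sqrt N(\hat\tau-\tau)\xrightarrow{d}\mathcal N(0,\sigma^2)$.*

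Liu assumes (7) and $\sigma>0$, and dividing by $\sigma$ gives the standardized limit stated there. The proof (Appendix A.2) consists of summing (4) and applying Lemma 1.

When only one model is correct, the additional term in the theorem comes from $\sqrt NB$. Derivatives are needed only to express it as a variance. Under Assumption 4(b), let $x_\gamma$ be the correct model and $y$ the weighted limiting error of the other:
$$(x_\gamma,\,y)=\begin{cases}\big(r_\gamma,\ w^*(\mu^*-\mu)\big)&\text{if the score model is correct,}\\ \big(\mu_\gamma,\ w^*(r^*-r)\big)&\text{if the outcome model is correct.}\end{cases}$$
Let $\dot x$ be the gradient of $x_\gamma$ at $\gamma^*$. The uniform continuity of derivatives assumed by Liu (2026, Appendix A.7) gives
$$|x_\gamma-x_{\gamma^*}-\dot x^\top(\gamma-\gamma^*)|\le L\cdot o(|\gamma-\gamma^*|), \tag{8}$$
where the $o(\cdot)$ term is nonrandom.

**Proposition 2** (The first-stage term). *Let Assumptions 1–4 hold in case (b), with exactly one model correct, and assume (8). Put $J=\mathbb E\langle y\dot x\rangle_g$. Then*
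$$(N/G)\,B=J^\top(\hat\gamma-\gamma^*)+o_p(G^{-1/2}).$$
*Suppose also that $J^\top(\hat\gamma-\gamma^*)=G^{-1}\sum_g\ell_g+o_p(G^{-1/2})$, where $\ell_g$ is a fixed function of group $g$ with mean zero and finite variance. Then $\sqrt N(\hat\tau-\tau)$ is asymptotically normal with mean zero and variance*
$$\sigma^2+\frac{2\,\mathbb E[S_g\ell_g]+\mathbb E\ell_g^2}{\mathbb EN_g}. \tag{9}$$

The proof is in Appendix A.3. The vector $J$ vanishes outside the parameters of the correct model. The additional term therefore comes from estimating that model, and $\ell_g$ exists whenever its estimator is asymptotically linear. By Proposition 1, $\hat\sigma^2$ recovers only the first term of (9). In the two misspecified fits of Section 2, the second term equals $-1$ and $10/9$. Propositions 1 and 2 and that example together give every claim of Liu's Proposition 6.

*Remark 1* (The limit of a misspecified fit). Liu's proof of double robustness takes the wrong fit to converge to a limit, as Assumption 4 does. The bounds we place on that limit are then automatic. Liu's conditions on the fits give $\|(\pi-r^*)_+\|=o_p(1)$ and $\|\mu^*\|=O_p(1)$, and the strong law for nonnegative variables forces $r^*\ge\pi$ and $\mathbb E\|\mu^*\|^2<\infty$.

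Consistency under cross-fitting does not need a limit at all. Suppose that one fit is consistent, $\pi\le\hat r\le1$ and $\|\hat\mu\|=O_p(1)$. Since $|\xi(\hat\eta)|\le C(|Y|+|\mu|+|\hat\mu|)$, the calculation in Step 2 of Appendix A.1 gives $\sum_g\langle\xi(\hat\eta)\rangle_g=O_p(\sqrt G)$. Also $B=o_p(1)$ by (1). Hence (4) gives $\hat\tau=N^{-1}\sum_g\langle\mu\rangle_g+o_p(1)\xrightarrow{p}\tau$.

### 4.3 Comparison with existing proofs

Table 1 compares the argument with the original proof and with the route through the standard results cited in Section 1.

**Table 1: What each proof requires**

| | Liu (2026) | Standard results | This paper |
|---|---|---|---|
| Cross-fitted nuisances | two variance bounds | one variance bound, in population norms | one variance bound |
| Parametric nuisances | two mean value expansions, each with a further variance bound | Donsker theorem or Taylor expansion | the cross-fitted case and a finite net |
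| Variance estimator | separate proof with fourth moments | separate theorem | Lemma 1 and the triangle inequality |
| One model wrong | steps revisited | stacked estimating equations | the same expansion (6) |

Results stated in population norms also do not apply directly under Liu's hypotheses, which use empirical norms. An error of height $G$ on a covariate set of probability $G^{-2}$ is usually invisible in the sample, yet it has population norm one. Centering given the covariates, as in (4), produces empirical norms directly.

## 5 Conclusion

The many-networks theorem of Liu (2026) follows from the split of the AIPW summand into its target, a product bias and a conditionally centered noise. One variance bound controls the noise for cross-fitted nuisances, and a finite net carries that bound to parametric ones. Whether the models are correct matters only for the bias. The argument uses independent groups of bounded size, and it does not address inference on a single large network.

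## Appendix A: Proofs

### A.1 Proof of Lemma 1 (replacing the fits by their limits)

**Step 1: convergence in norm.** Put $H=|Y|+|\mu|+|\mu^*|$, which is square integrable, and $A=H|\hat w-w^*|$. By (5),
$$|f(\hat\eta)-f(\eta^*)|\le C|\hat\mu-\mu^*|+A,\qquad f\in\{\psi,\xi\}. \tag{10}$$
For every $\kappa>0$,
$$\mathbb E\|A\|^2\le\kappa^2\,\mathbb E\|\hat w-w^*\|^2+C^2\,\mathbb E\|H\mathbf 1\{H>\kappa\}\|^2 .$$
The first term tends to zero as $G\to\infty$, because $\|\hat w-w^*\|$ is bounded and $o_p(1)$. The second does not depend on $G$ and tends to zero as $\kappa\to\infty$. So $\mathbb E\|A\|^2\to0$, and (10) with $f=\psi$ proves the first claim.

**Step 2: cross-fitted nuisances.** Let $U_k$ be the part of the sum $U(\hat\eta)$ that comes from fold $k$. Let $\mathcal F$ be generated by the split, all covariates, the data outside fold $k$ and the fit made from those data. On fold $k$, both $\hat\eta$ and $\eta^*$ are $\mathcal F$-measurable. Given $\mathcal F$, the terms of $U_k$ are therefore independent, and they have mean zero by (3). Adding their variances and using (1) and (10),
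$$\mathbb E[U_k^2\mid\mathcal F]\le4\bar N\Big(C^2\|\hat\mu-\mu^*\|^2+\mathbb E\big[\|A\|^2\mid\mathcal F\big]\Big)=o_p(1).$$
For every $a>0$, Chebyshev's inequality and bounded convergence give
$$\Pr(|U_k|>a)\le\mathbb E\min\{1,\,a^{-2}\mathbb E[U_k^2\mid\mathcal F]\}\to0 .$$
The number of folds is fixed, so $U(\hat\eta)=o_p(1)$.

**Step 3: parametric nuisances.** Let $V(u)=U(1/r_\gamma,\mu_\gamma)$ at $\gamma=\gamma^*+u/\sqrt G\in\Gamma$. For fixed $u$, this pair has weights at most $C$ and converges to $\eta^*$ in $\|\cdot\|$. It is fitted on no data, so it is cross-fitted with a single fold. Steps 1 and 2 give $V(u)=o_p(1)$.

By (5) and Assumption 4(b),
$$|V(u)-V(v)|\le\Lambda|u-v|,\qquad\Lambda=\frac1G\sum_{i,g,s}\{CL+cC^2(H+L)\},$$
and $\mathbb E\Lambda$ is a finite constant. Put $\hat u=\sqrt G(\hat\gamma-\gamma^*)=O_p(1)$, and take a finite $\epsilon$-net $u_1,\dots,u_n$ of the ball $\{|u|\le R\}$. For large $G$, on the event $|\hat u|\le R$,
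$$|U(\hat\eta)|=|V(\hat u)|\le\max_j|V(u_j)|+\epsilon\Lambda .$$
The maximum is $o_p(1)$. For every $a>0$, Markov's inequality then gives
$$\limsup_G\Pr(|U(\hat\eta)|>2a)\le\limsup_G\Pr(|\hat u|>R)+\epsilon\,\mathbb E\Lambda/a .$$
Let $\epsilon\to0$ and $R\to\infty$. $\square$

### A.2 Proof of Proposition 1 (double robustness, variance estimation and asymptotic normality)

One model is correct, so (4) gives $\psi(\eta^*)=\mu+\xi(\eta^*)$. By (2), (3) and $|\xi(\eta^*)|\le CH$, the i.i.d. variables $S_g$ have mean zero and finite variance. Summing (4) at $\hat\eta$ gives the exact identity
$$N(\hat\tau-\tau)=\sum_gS_g+NB+\sqrt G\,U(\hat\eta),$$
and Lemma 1 yields (6). By (1),
$$|B|\le C\sum_s\|\hat r-r\|_s\,\|\hat\mu-\mu\|_s .$$
In each product one factor is $o_p(1)$ and the other is $O_p(1)$, so $\hat\tau\xrightarrow{p}\tau$. Under (7), $\sqrt NB=o_p(1)$. The normal limit then follows from (6), the central limit theorem for the $S_g$, and $N/G\to\mathbb EN_g$.

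Finally, $\hat S_g-S_g=\langle\psi(\hat\eta)-\psi(\eta^*)\rangle_g-N_g(\hat\tau-\tau)$. The triangle inequality in $\mathbb R^G$, together with (1) and Lemma 1, gives
$$\Big|\hat\sigma-\Big(\frac1N\sum_gS_g^2\Big)^{1/2}\Big|\le\sqrt{2\bar N}\,\|\psi(\hat\eta)-\psi(\eta^*)\|+\sqrt{\bar N}\,|\hat\tau-\tau|=o_p(1).$$
By the law of large numbers, $N^{-1}\sum_gS_g^2\to\sigma^2$. $\square$

### A.3 Proof of Proposition 2 (the first-stage term)

Define $\hat y$ as $y$ with hats in place of stars, so that $NB=\sum_g\langle\hat y\,(x_{\hat\gamma}-x_{\gamma^*})\rangle_g$. If the score model is correct, then $|\hat y-y|\le C|\hat\mu-\mu^*|+A$. If the outcome model is correct, then $|\hat y-y|=r|\hat w-w^*|$. In both cases $\|\hat y-y\|=o_p(1)$.

The arrays $y$ and $|\dot x|\le\max(c,L)$ are square integrable, and $\|x_{\hat\gamma}-x_{\gamma^*}\|=O_p(G^{-1/2})$. Hence (1) and (8) give
$$\frac NG\,B=\Big(\frac1G\sum_g\langle y\dot x\rangle_g\Big)^{\!\top}(\hat\gamma-\gamma^*)+o_p(G^{-1/2}).$$
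The average converges to $J$, which proves the first claim. Under the further hypothesis, (6) becomes
$$\sqrt N(\hat\tau-\tau)=\frac1{\sqrt N}\sum_g(S_g+\ell_g)+o_p(1),$$
and the central limit theorem gives (9). $\square$
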